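# Which Parameterization Justifies the Deviance Information Criterion? Selecting Priors and Latent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deviance information criterion (DIC) depends on the parameterization in which the posterior mean is taken. This paper determines which parameterizations lead to correct decisions, under smoothness conditions and moment bounds of all orders. In a regular model of fixed dimension, DIC ranks all smooth priors by their Kullback-Leibler risk, to order $1/n$, if and only if two conditions hold in the limit. The information matrix equality must hold, and the quasi maximum likelihood estimator must have no bias of order $1/n$. We then study $N$ latent variables, each measured by $n$ observations with a known conditional density, where $N$ and $n$ diverge at any relative rate. The same bias condition is necessary and sufficient for the conditional DIC to prefer a correct latent distribution to an incorrect one. This is proved for iid latent variables with unknown hyperparameters and for fully specified, diagonally dominant Gaussian fields. Mean parameters of exponential families satisfy the condition. Log-rates and log-variances do not, and with them DIC can select a false model with probability tending to one.

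**Keywords:** DIC; Consistency; Hyvärinen score; Kullback-Leibler divergence; Latent variable models; Parameterization

**JEL:** C11, C52, C23, C25

## 1 Introduction

Bayesian models often compete while sharing a likelihood. They may differ in a shrinkage prior, in the distribution of random effects, or in the law of a latent process. The DIC of Spiegelhalter et al. (2002) is widely used for such comparisons. Its value depends on whether one plugs in the posterior mean of, say, a variance, a log-variance or a precision. Spiegelhalter et al. (2014) list this dependence, the lack of consistency and the weak theoretical basis among the main objections to DIC.

Li, Wang, Yu and Zeng (2022), hereafter LWYZ, show that DIC estimates the Kullback-Leibler (KL) risk of the plug-in predictive density with bias $o(1)$. They also derive the effect of the prior on DIC, which has order $1/n$. This effect is smaller than the error in their justification, so their results do not say whether DIC uses the prior correctly. Nor do they distinguish between parameterizations. Their theory also excludes a growing number of latent variables. For that case, Plummer (2008) and Li et al. (2020) show that the conditional DIC can be biased, and Millar (2009) and Merkle et al. (2019) document practical difficulties with it.

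This paper shows that both questions are decided by the $1/n$ bias of the quasi maximum likelihood (QML) estimator. It makes three contributions, all under the smoothness and moment conditions of Section 2.2.

First, we give a necessary and sufficient condition for DIC to rank smooth priors by their risk (Theorems 2.1 and 2.2). The data may be dependent and the likelihood misspecified. If the condition fails, there are two priors between which DIC chooses the worse with probability tending to one.

Second, for a correctly specified likelihood we give plug-in rules that meet the condition (Proposition 2.1). One of them, treated for compact parameter spaces, is invariant to the parameterization. DIC keeps its usual form and only the plug-in value changes.

Third, we characterize consistency of the conditional DIC when each latent variable is measured by a growing number of observations with a known conditional density (Theorems 3.1 and 3.2). We treat iid latent variables with unknown hyperparameters, and diagonally dominant Gaussian fields with known ones. In a bias-free parameterization, DIC behaves as a proper scoring rule for the latent distribution. In other parameterizations it can prefer a distorted distribution, and the distortion does not shrink as data accumulate.

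The closest earlier work, besides LWYZ, is Watanabe (2015). He proves that cross-validation and WAIC compare priors correctly for the posterior predictive density, and shows that DIC in general does not. Our target is the plug-in risk for which DIC was designed. Second-order risk expansions for correctly specified models go back to Komaki (1996) and Hartigan (1998). The bias formula is that of Cox and Snell (1968). Bias-free parameterizations are studied by Hougaard (1982), Kass (1984) and Hirose and Mano (2020). For normal observations with known variance, the link between unbiased risk estimation and the score of Hyvärinen (2005) is known; see Ghosh et al. (2025). Dawid and Musio (2015) use that score directly for model selection. Xiao and Rabe-Hesketh (2026) propose an invariant DIC with a first-order justification. To our knowledge, the two characterizations given here are new.

Section 2 treats the comparison of priors and Section 3 treats latent variables. Section 4 contains three examples and Section 5 concludes. Proofs are in the Appendix.

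We write $|\cdot|$ for the Euclidean norm of an array, $\|\cdot\|_r$ for the $L^r$ norm and $\nabla^j$ for the array of $j$th derivatives. For a symmetric three-way array $T$ and a matrix $A$, $T[A]$ is the vector with entries $\sum_{a,b}T_{abc}A_{ab}$. Positive constants $c$ and $C$ may change from line to line.

## 2 Decision-theoretic Justification of DIC for Comparing Priors

### 2.1 The choice of a prior as a decision problem

Let $\mathbf y$ be a sample of size $n$ with density $g$, and let $\mathbf y_{rep}$ be an independent replicate. The log-likelihood is $\ell(\theta)=\ln p(\mathbf y|\theta)$ for $\theta\in\Theta\subset\mathbb R^P$, and the deviance is $D=-2\ell$. Let $\theta^p$ be the pseudo-true value and put
$$K(\theta)=n^{-1}E[\ell(\theta^p)-\ell(\theta)].$$
For a prior density $p$, let $\pi=\ln p$, and let $\bar\theta$ and $\bar D$ be the posterior means of $\theta$ and $D(\theta)$.

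A *plug-in rule* maps the posterior distribution to a point $\tilde\theta\in\Theta$. The standard rule is $\tilde\theta=\bar\theta$. Computing DIC in another parameterization $\xi$ amounts to using $\tilde\theta=\xi^{-1}(E_{\theta|\mathbf y}\xi(\theta))$. Define
$$\mathrm{DIC}(p)=2\bar D-D(\tilde\theta),\qquad \mathrm{Risk}(p)=2nE\,K(\tilde\theta).$$
Up to a constant that does not involve $p$, the risk equals $E_{\mathbf y}E_{\mathbf y_{rep}}[-2\ln p(\mathbf y_{rep}|\tilde\theta)]$, which is the target in LWYZ. The decision problem is to choose the prior of smallest risk from a finite list.

### 2.2 Regularity conditions

For $j=1,2,3$, define
$$Z_j=\frac{\nabla^j\ell(\theta^p)-E\nabla^j\ell(\theta^p)}{\sqrt n},\qquad Z_0=\sup_{\theta\in\Theta}\frac{|\ell(\theta)-\ell(\theta^p)+nK(\theta)|}{\sqrt n\,(1+K(\theta))}.$$
The conditions involve a number $M\ge2$ and constants $c_r$, and are required for every $r\ge1$. Let $\mathcal B$ be the closed ball of radius $1/M$ about $\theta^p$.

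**Assumption 1:** $\Theta$ is convex and contains $\mathcal B$ in its interior. There is a convex function $W$ on $\Theta$ with $W(\theta)\ge\max(1,|\theta|)$ and $W\le M$ on $\mathcal B$. Either $W\le M$ on all of $\Theta$, or $g=p(\cdot|\theta^p)$.

**Assumption 2:** $\min(|\theta-\theta^p|^2,1)/M\le K(\theta)\le MW(\theta)$ on $\Theta$, and $\|Z_0\|_r\le c_rM$.

**Assumption 3:** $\ell$ is five times continuously differentiable on $\mathcal B$. For $1\le j\le5$, $\|\sup_{\mathcal B}|\nabla^j\ell|/n\|_r\le c_rM$. For $1\le j\le3$, $\|Z_j\|_r\le c_rM$.

**Assumption 4:** The prior $p$ is a probability density, three times continuously differentiable on $\mathcal B$, with $|\nabla^jp|\le Mp$ there for $1\le j\le3$. Moreover,
$$p(\theta^p)\ge e^{-M},\qquad \int_{\{W>M\}}W^rp\,d\theta\le c_r\,p(\theta^p).$$

**Remark 2.1** *For compact $\Theta$ one takes $W$ constant, and the last condition is empty. The function $W$ allows the unbounded parameter spaces needed in Section 3. Independence and stationarity are not assumed, but we require more moments than LWYZ. The assumptions remain true when $M$ is increased. Assumption 4 is preserved when priors are mixed.*

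Section 3 integrates remainders over the true parameter, so we track their dependence on $M$. We write $X=\mathcal O(n^{-a})$ if, for every $r$,
$$\|X\|_r\le CM^{\kappa}n^{-a}\quad\text{for all }n,$$
where $C$ and $\kappa$ depend only on $r$, $P$, the constants $c_r$, and the fixed exponents in the statement. These bounds can be added and multiplied in the usual way.

Put $H=n^{-1}E\nabla^2\ell(\theta^p)$, $B=E(Z_1Z_1')$ and $T=n^{-1}E\nabla^3\ell(\theta^p)$. Define
$$V=(-H)^{-1},\qquad \Sigma=VBV,\qquad b=V\left\{E(Z_2VZ_1)+\tfrac12T[\Sigma]\right\}.\tag{1}$$
The information matrix equality is $\Sigma=V$.

Let $\hat\theta$ be the QML estimator, and put $\hat V=(-\nabla^2\ell(\hat\theta)/n)^{-1}$ and $\hat T=\nabla^3\ell(\hat\theta)/n$. On a negligible event specified in the Appendix, we replace these by $\theta^p$, $V$ and $T$. The Appendix shows that
$$E\hat\theta=\theta^p+b/n+\mathcal O(n^{-3/2}).$$

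**Definition 2.1** *A plug-in rule is regular, with shift $v$, if the following holds for the given $M$ and every larger one. For all priors satisfying Assumption 4,*
$$\tilde\theta=\bar\theta+\hat v/n+\mathcal O(n^{-2}),\qquad \hat v=v+\mathcal O(n^{-1/2}),\qquad W(\tilde\theta)=\mathcal O(n).$$
*Here $\hat v$ does not depend on the prior, and $v=\mathcal O(1)$ is nonrandom. The* defect *of the rule is*
$$w=b+v.$$

For the standard DIC, $v=0$ and the defect is the bias coefficient $b$.

### 2.3 Second-order justification of DIC

The first lemma gives Laplace expansions of the kind found in Kass et al. (1990) and LWYZ, with remainders controlled in every $L^r$. Derivatives of $\pi$ are evaluated at $\theta^p$ unless shown otherwise.

**Lemma 2.1** *Under Assumptions 1-4, for all $k\ge1$ and $a>0$,*
$$E_{\theta|\mathbf y}\left[W^k1\{\theta\notin\mathcal B\}\right]=\mathcal O(n^{-a}),\qquad E_{\theta|\mathbf y}|\theta-\theta^p|^k=\mathcal O(n^{-k/2}),\tag{2}$$
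$$\bar\theta=\hat\theta+n^{-1}\hat V\left\{\nabla\pi(\hat\theta)+\tfrac12\hat T[\hat V]\right\}+\mathcal O(n^{-2}),\tag{3}$$
$$\bar D=X_n+n^{-1}\left\{\nabla\pi'V\nabla\pi+\mathrm{tr}(V\nabla^2\pi)+\nabla\pi'VT[V]\right\}+\mathcal O(n^{-3/2}),\tag{4}$$
*where $X_n$ does not depend on the prior. The posterior covariance is $\hat V/n+\mathcal O(n^{-2})$, and the third central posterior moments are $\mathcal O(n^{-2})$.*

Define
$$S(p)=\nabla\pi'V\nabla\pi+2\,\mathrm{tr}(V\nabla^2\pi)+(VT[V]-2v)'\nabla\pi,\tag{5}$$
$$R(p)=S(p)+2\,\mathrm{tr}\{(\Sigma-V)\nabla^2\pi\}+4w'\nabla\pi.\tag{6}$$

**Theorem 2.1** *Let Assumptions 1-3 hold, let $p_1$ and $p_2$ satisfy Assumption 4, and let the plug-in rule be regular. Then*
$$\mathrm{DIC}(p_1)-\mathrm{DIC}(p_2)=\frac{S(p_1)-S(p_2)}n+\mathcal O(n^{-3/2}),$$
$$\mathrm{Risk}(p_1)-\mathrm{Risk}(p_2)=\frac{R(p_1)-R(p_2)}n+\mathcal O(n^{-3/2}).$$

When $v=0$, $S$ is the population version of the term $D_2$ in Lemma 2.3 of LWYZ. Equation (6) shows how it differs from the effect of the prior on the risk.

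For the next theorem, call a prior *smooth* if it does not depend on $n$ and satisfies Assumption 4, with some fixed constants, for all large $n$.

**Theorem 2.2** *Let Assumptions 1-3 hold with $\Theta$, $W$, $M$ and $c_r$ fixed, and let the plug-in rule be regular. Suppose that $\theta^p,V,\Sigma,T,b,v$ converge and that a smooth prior exists.*

*(a) Suppose that*
$$\Sigma-V\to0\quad\text{and}\quad w\to0.\tag{7}$$
*If DIC selects $p_{\hat k}$ from a finite list of smooth priors, then*
$$n\left\{\mathrm{Risk}(p_{\hat k})-\min_k\mathrm{Risk}(p_k)\right\}\overset p\to0.$$
*If $\lim R(p_k)$ has a unique minimizer, the whole procedure, including the selection step, has risk $\min_k\mathrm{Risk}(p_k)+o(1/n)$.*

*(b) If (7) fails, there are smooth priors $p_1,p_2$ such that*
$$\lim n\{\mathrm{Risk}(p_1)-\mathrm{Risk}(p_2)\}>0\quad\text{and}\quad \Pr\{\mathrm{DIC}(p_1)<\mathrm{DIC}(p_2)\}\to1.$$

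**Remark 2.2** *The first half of (7) is Assumption 9 of LWYZ. That assumption is therefore necessary for comparing priors, but it is not sufficient. The second half of (7) restricts the parameterization.*

### 2.4 Plug-in rules with zero defect

We now assume correct specification and the usual Bartlett identities.

**Assumption 5:** For every $\theta$ in an open set $U$, Assumptions 1-3 hold with $g=p(\cdot|\theta)$, $\theta^p=\theta$ and $M=M(\theta)$. As a function of the true value, $H$ is continuously differentiable on $U$, and
$$B=-H,\qquad \partial_aH_{bc}=T_{abc}+E(Z_{1,a}Z_{2,bc}).$$

**Proposition 2.1** *Let Assumptions 1-3 hold.*

*(a) Let $\xi$ be a homeomorphism of $\Theta$ onto a convex subset of $\mathbb R^P$, with $W\circ\xi^{-1}$ convex and $|\xi|\le MW$. Suppose that its first four derivatives and its inverse Jacobian are continuous and bounded by $M$ on $\mathcal B$. Then $\xi^{-1}(E_{\theta|\mathbf y}\xi)$ is regular. Its defect is zero if and only if*
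$$b'\nabla\xi_k+\tfrac12\mathrm{tr}(V\nabla^2\xi_k)=0\quad\text{at }\theta^p,\qquad k=1,\dots,P.\tag{8}$$

*In (b) and (c), let $g=p(\cdot|\theta^p)$ and let Assumption 5 hold with $\mathcal B\subset U$.*

*(b) Let $b(\cdot)$ be $M$-Lipschitz on $\mathcal B$. Use $\bar\theta-b(\bar\theta)/n$ when this point is defined, lies in $\Theta$ and has $W\le n$. Otherwise use $\bar\theta$. This rule is regular with zero defect.*

*(c) Let $\Theta$ be compact with $W\le M$. Suppose that $J(\theta,t)=n^{-1}KL[p(\cdot|\theta),p(\cdot|t)]$ has continuous derivatives up to order five, bounded by $M$. Then*
$$\theta^*=\arg\min_{t\in\Theta}E_{\theta|\mathbf y}J(\theta,t)$$
*is regular with zero defect.*

**Remark 2.3** *When $\Sigma=V$, the left side of (8) is the bias coefficient of $\xi_k(\hat\theta)$. If $P=1$, requiring (8) at every true value gives $\xi'\propto\exp(-2\int b/V)$. The justified parameterization is then unique up to affine maps.*

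*In an exponential family with cumulant function $\psi$, the mean parameter has $b=0$. The canonical parameter has*
$$b=-\tfrac12V\nabla\ln\det\nabla^2\psi.\tag{9}$$
*For $P=1$, this vanishes identically only for the normal family with known variance.*

**Remark 2.4** *The point $\theta^*$ is the Bayes estimator under KL loss, so $2\bar D-D(\theta^*)$ is invariant to the parameterization. Invariance alone does not give the conclusion of Theorem 2.2(a). For iid $N(\theta,1)$ data and the prior $N(0,1/k)$, the leading prior effect on both DIC and the risk is $(k^2\theta^2-2k)/n$. A direct calculation gives $3(k^2\theta^2-k)/n$ for the invariant criterion $\bar D+\frac12\mathrm{Var}_{\theta|\mathbf y}D$ of Xiao and Rabe-Hesketh (2026), which was designed for a different purpose.*

## 3 Consistency of DIC in Latent Variable Models

### 3.1 The conditional DIC as a scoring rule

Let $\theta_1,\dots,\theta_N$ be latent variables in $\Theta$. Given them, the samples $\mathbf y_1,\dots,\mathbf y_N$ are independent, each of size $n$, and $\mathbf y_i$ has density $p(\cdot|\theta_i)$. A candidate model is a joint density for the latent variables, with any hyperparameters integrated out.

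The conditional DIC uses the deviance $-2\sum_i\ln p(\mathbf y_i|\theta_i)$ and applies the plug-in rule to each marginal posterior. The risk is the sum of the $N$ individual risks, averaged over the true latent variables. Limits are taken as $\min(N,n)\to\infty$ unless stated otherwise.

**Assumption 6:** Assumption 5 holds with $U=\Theta$ and a measurable function $M(\cdot)$. The plug-in rule is regular at every true value. The function $W$, the constants $c_r$ and the constants in Definition 2.1 are common to all true values. The functions $V,T,b,v$ do not depend on $n$, and $w$ is continuous.

Write $S(p;\theta)$ and $R(p;\theta)$ for (5) and (6) at the true value $\theta$. Since $\partial_aV=V(\partial_aH)V$, Assumption 5 gives $\sum_a\partial_aV_{ad}=(b+\frac12VT[V])_d$. Hence
$$S(p;\theta)=\nabla\pi'V\nabla\pi+2\,\mathrm{div}(V\nabla\pi)-2w'\nabla\pi.\tag{10}$$
The function $R(p;\theta)$ is the same expression with the last sign reversed. The first two terms of (10) are the Hyvärinen score of $p$, weighted by the inverse Fisher information.

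Let $q_i$ be the density that a candidate model assigns to $\theta_i$ given the other samples $\mathbf y_{-i}$. This is the cavity distribution of Opper and Winther (2000). It acts as the prior for unit $i$ and does not involve $\mathbf y_i$.

**Lemma 3.1** *Let Assumption 6 hold. Suppose that the densities $q_i^{(1)},q_i^{(2)}$ of two models satisfy Assumption 4 at $\theta_i$, with common nonrandom $c_r$ and a constant $M_i\ge M(\theta_i)$. Let $M_i$ be a function of the latent variables and $\mathbf y_{-i}$, with each of its moments bounded uniformly in $i,N,n$. Then*
$$E\left|\frac nN(\mathrm{DIC}_1-\mathrm{DIC}_2)-\frac1N\sum_{i=1}^N\left\{S(q_i^{(1)};\theta_i)-S(q_i^{(2)};\theta_i)\right\}\right|\le\frac C{\sqrt n}.$$
*Also, $(n/N)(\mathrm{Risk}_1-\mathrm{Risk}_2)$ is within $C/\sqrt n$ of the expectation of the same average with $R$ in place of $S$. The constant $C$ does not depend on $N$.*

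**Lemma 3.2** *Let Assumption 6 hold. Let $f_0,f$ be positive, twice continuously differentiable densities on $\Theta$. Suppose that $M(\cdot)$ and the first two derivatives of $\ln f_0$ and $\ln f$ have all moments under $f_0$. With $d=\nabla\ln(f/f_0)$,*
$$\int\{S(f;\theta)-S(f_0;\theta)\}f_0\,d\theta=F(f):=\int(d'Vd-2w'd)f_0\,d\theta.\tag{11}$$
*The same identity holds for $R$, with $F^+(f):=\int(d'Vd+2w'd)f_0\,d\theta$ in place of $F(f)$.*

### 3.2 Hierarchical models

Let $\mathcal P$ be the set of densities that satisfy Assumption 4 at every $\theta\in\Theta$ with constant $M(\theta)$.

**Assumption 7:** The true latent variables are iid with density $f_0\in\mathcal P$, and $\int M^rf_0\,d\theta<\infty$ for all $r$. Each candidate model takes them to be iid with density $f_\lambda\in\mathcal P$ given a hyperparameter $\lambda$. For each candidate:

- $\lambda$ has a prior with full support on a compact rectangle, which may be a single point.
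- $\nabla^jf_\lambda(\theta)$ is continuous in $\lambda$ for $j=0,1,2$, and $|\ln f_\lambda-\ln f_{\lambda'}|\le C|\lambda-\lambda'|W$.
- $KL[f_0,f_\lambda]$ has a unique minimizer $\lambda^*$.

A candidate is *correct* if its family contains $f_0$.

**Theorem 3.1** *Let Assumptions 6 and 7 hold.*

*(a) If two candidates have pseudo-true densities $f_{\lambda^*}$ equal to $f_1$ and $f_2$, then*
$$\frac nN(\mathrm{DIC}_1-\mathrm{DIC}_2)\to F(f_1)-F(f_2)\quad\text{in }L^1,$$
$$\frac nN(\mathrm{Risk}_1-\mathrm{Risk}_2)\to F^+(f_1)-F^+(f_2).$$

*(b) If $w\equiv0$, DIC prefers a correct candidate to an incorrect one with probability tending to one.*

*(c) If $w\not\equiv0$, there are a true density $f_0$ and a false density $f_1$ such that DIC prefers $f_1$ to $f_0$ with probability tending to one. Both satisfy Assumption 7 after the constants are enlarged, and $f_1$ has the larger risk for large $n$. The wrong choice also occurs for each sufficiently large fixed $n$ as $N\to\infty$.*

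**Remark 3.1** *The integrand in (11) is smallest at $d=V^{-1}w$. For canonical parameters, (9) shows that this corresponds to*
$$f\propto f_0\,(\det\nabla^2\psi)^{-1/2}.$$
*DIC computed with canonical parameters thus aims at the true latent density divided by the Jeffreys density.*

### 3.3 Gaussian latent fields

Let $\mathcal G$ be the class of laws $N(\mu,Q^{-1})$ on $\mathbb R^N$ with
$$|\mu_i|\le L,\qquad L^{-1}\le Q_{ii}\le L,\qquad \sum_{j\ne i}|Q_{ij}|\le\rho\,Q_{ii},$$
for fixed $L<\infty$ and $\rho<1$. It includes stationary AR(1) processes and the usual proper conditional autoregressions on graphs of bounded degree.

**Theorem 3.2** *Let Assumption 6 hold with $\Theta=\mathbb R$, $W=e^\theta+e^{-\theta}$ and $\ell$ concave. Suppose that $V$ is twice and $w$ once continuously differentiable, and that $M$, $|V''|$ and $|w'|$ are at most $Ce^{C|\theta|}$. Let the true law $p_0$ and a candidate $p$ belong to $\mathcal G$, and put $d_i=\partial_i\ln(p/p_0)$. Then*
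$$\frac nN\{\mathrm{DIC}(p)-\mathrm{DIC}(p_0)\}-\frac1N\sum_{i=1}^NE\left\{V(\theta_i)d_i^2-2w(\theta_i)d_i\right\}\to0\quad\text{in }L^1.\tag{12}$$
*If $w\equiv0$, DIC selects $p_0$ with probability tending to one whenever $\liminf N^{-1}KL[p_0,p]>0$. If $w\not\equiv0$, then for some $L$ there is such a pair for which DIC selects $p$ with probability tending to one.*

## 4 Examples

### 4.1 The normal model with unknown precision

Let $y_1,\dots,y_n$ be iid $N(0,1/\tau)$ with $n>2$, and put $s=\frac12\sum y_t^2$. Under the improper prior $\tau^{a-1}$, the posterior is gamma with shape $n/2+a$ and rate $s$. The plug-in precision is $k/s$. Here $k=n/2+a$ if the precision is averaged, and $k=n/2+a-1$ if the variance is averaged.

Let $\Psi$ be the digamma function. Up to terms free of $a$,
$$\mathrm{DIC}=-2n\Psi(n/2+a)+4a+n\ln k-2k,\qquad \mathrm{Risk}=-n\ln k+\frac{2nk}{n-2}.$$
Table 1 gives the exact differences between $a=1$ and $a=0$.

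Table 1: The flat prior minus the prior $1/\tau$

| Parameter averaged | Difference in DIC | Difference in risk |
|---|---|---|
| Precision | $n\ln\frac{n+2}n-2<0$ | $\frac{2n}{n-2}-n\ln\frac{n+2}n>0$ |
| Variance | $n\ln\frac n{n-2}-2>0$ | $\frac{2n}{n-2}-n\ln\frac n{n-2}>0$ |

With the precision, DIC chooses the worse prior for every sample. With the variance, it chooses the better one for every sample. In the first row the leading terms are $-2/n$ and $6/n$. Their gap agrees with (6), because $b=2\tau$ and the two values of $\nabla\pi$ differ by $1/\tau$.

### 4.2 Poisson counts with random effects

Let unit $i$ supply $n$ iid Poisson counts with mean $e^{\theta_i}$. With $\delta=\theta-\theta^p$,
$$K=e^{\theta^p}(e^\delta-1-\delta),\qquad \ell(\theta)-\ell(\theta^p)+nK=n(\bar y-e^{\theta^p})\delta.$$
We have $e^\delta-1-\delta\ge\min(\delta^2,|\delta|)/e$. Together with moment bounds for iid sums, this verifies Assumptions 1-3 with $W=e^\theta+e^{-\theta}$ and $M(\theta)=Ce^{C|\theta|}$. Normal densities satisfy Assumption 4 by Lemma A.1 in the Appendix.

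Here $V=e^{-\theta}$ and $b=-V/2$. Suppose that DIC averages $e^{\gamma\theta}$ with $|\gamma|\le1$, where $\gamma=0$ means averaging $\theta$ itself. Proposition 2.1(a) applies with $v=\gamma V/2$, so
$$w=-\tfrac12(1-\gamma)V.\tag{13}$$

Let $f_0$ be $N(1/2,1)$. Compare the correct family $N(\mu,\sigma^2)$ with the false family $N(0,\sigma^2)$, where $\mu\in[-2,2]$ and $\sigma^2\in[1/2,2]$. The pseudo-true member of the false family is $N(0,5/4)$, so $d=\theta/5-1/2$. The function $Vf_0$ is the $N(-1/2,1)$ density, under which $Ed=-3/5$ and $Ed^2=2/5$. Theorem 3.1 gives
$$\frac nN(\mathrm{DIC}_{\rm false}-\mathrm{DIC}_{\rm correct})\to\frac{3\gamma-1}5.$$
The limit is $2/5$ when rates are averaged and $-1/5$ when log-rates are averaged. The same posterior draws lead to the correct model in one case and to the false model in the other.

### 4.3 Stochastic volatility with intraday returns

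Let day $i$ supply $n$ iid returns with law $N(0,e^{\theta_i})$. Then $K=\frac12(e^{-\delta}-1+\delta)$ and
$$\ell(\theta)-\ell(\theta^p)+nK=-\tfrac12(e^{-\delta}-1)\sum_t\left(y_t^2e^{-\theta^p}-1\right).$$
The assumptions follow as in Section 4.2. Here $V=2$ and $b=-1$, so (13) holds again.

Let $\theta_i$ be a stationary Gaussian AR(1) process with coefficient $\phi$, innovation variance $\sigma^2$ and long-run variance $\omega^2=\sigma^2/(1-\phi)^2$. Consider a false model that lowers its mean by $\Delta>0$. Except at the two end points, $d_i=-\Delta/\omega^2$. Theorem 3.2 gives
$$\frac nN(\mathrm{DIC}_{\rm false}-\mathrm{DIC}_{\rm true})\to\frac{2\Delta}{\omega^2}\left\{\frac\Delta{\omega^2}-(1-\gamma)\right\}.$$
If variances are averaged, DIC selects the true model in the limit. If log-variances are averaged, it selects the false model whenever $\Delta<\omega^2$. For $\phi=0.95$ and $\sigma=0.2$, this covers every downward error below 16 in the mean log-variance.

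## 5 Conclusion

Under the regularity conditions above, the parameterization determines whether DIC uses prior information correctly. Given the information matrix equality, DIC ranks smooth priors by their risk exactly when the QML estimator has no bias of order $1/n$. In the latent variable models of Section 3, the same condition determines whether the conditional DIC is consistent. For exponential families, the practical advice is to plug in posterior means of the mean parameters.

The consistency results require a growing number of observations per latent variable and no further unknown parameters in the measurement density. They do not rank two correct latent models. Gaussian fields with unknown hyperparameters, and data with unit roots, are not covered.

## Appendix

We write $\langle\cdot\rangle$ for posterior expectation. A variable is *negligible* if it is $\mathcal O(n^{-a})$ for every $a$, and an event is negligible if its indicator is. Two facts are used repeatedly.

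- If $X=\mathcal O(1)$ and $\varepsilon>0$, then $\{|X|>n^\varepsilon\}$ is negligible, by Markov's inequality. This includes $X=M$.
- If $X=\mathcal O(n^k)$ for some $k$, its product with a negligible variable is negligible, by the Cauchy-Schwarz inequality.

An expansion of polynomially bounded quantities therefore needs to be proved only outside a negligible event.

### A.1 Proof of Lemma 2.1

**Step 1: polynomial bounds.** Assumption 2 gives
$$|\ell(\theta)-\ell(\theta^p)|\le2M(n+\sqrt nZ_0)W(\theta).\tag{14}$$
We claim that $\langle W^k\rangle=\mathcal O(n^P)$ for every $k$. This is clear if $W\le M$. Otherwise the model is correctly specified, and $Ee^{\ell(\theta)-\ell(\theta^p)}\le1$.

Let $I=p(\theta^p)^{-1}\int e^{\ell-\ell(\theta^p)}p\,d\theta$. On the ball about $\theta^p$ of radius $(M+\sup_{\mathcal B}|\nabla\ell|)^{-1}$, the function $\ell+\pi$ is within one of its value at the center. Hence $I^{-1}=\mathcal O(n^P)$. By Jensen's inequality,
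$$\langle W^k\rangle^{2r}\le M^{2kr}+I^{-1}I_1,\qquad I_1=p(\theta^p)^{-1}\int_{\{W>M\}}W^{2kr}e^{\ell-\ell(\theta^p)}p\,d\theta.$$
Assumption 4 gives $EI_1\le c_{2kr}$. Therefore
$$E\langle W^k\rangle^r\le M^{kr}+(c_{2kr}EI^{-1})^{1/2},$$
which proves the claim. With (14), all posterior moments of $\theta$ and of $\ell(\theta)-\ell(\theta^p)$ are polynomially bounded.

**Step 2: localization.** Assumption 3 permits differentiation of $K$ under the expectation. Assumption 2 then gives $E\nabla\ell(\theta^p)=0$ and $-H\ge(2/M)I_P$.

Let $n_0$ be a large constant depending only on $P$. Let $G$ be the event that $n\ge n_0$ and that each of
$$M,\qquad |Z_j|\ (0\le j\le3),\qquad \sup_{\mathcal B}|\nabla^j\ell|/n\ (1\le j\le5)$$
is at most $n^{0.01}$. Its complement is the negligible event mentioned in Section 2.2. We work on $G$.

If $|\theta-\theta^p|\ge n^{-1/5}$, then $K(\theta)\ge n^{-0.41}$, and
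$$\ell(\theta)-\ell(\theta^p)\le-nK+n^{0.51}(1+K)\le-\sqrt n.$$
If $|\theta-\theta^p|\le n^{-1/5}$, then
$$-\nabla^2\ell(\theta)/n\ge(2/M-n^{-0.49}-n^{-0.19})I_P\ge I_P/M.$$
So $\ell$ has a unique maximizer $\hat\theta$. It satisfies $\nabla\ell(\hat\theta)=0$ and $|\hat\theta-\theta^p|\le M|Z_1|/\sqrt n$. It follows that $\hat\theta-\theta^p$, $\hat V-V$ and $\hat T-T$ are $\mathcal O(n^{-1/2})$.

Put $z=\sqrt n(\theta-\hat\theta)$ and $\mathcal A=\{|z|\le n^{0.05}\}$. Outside $\mathcal A$, the last two displays give $\ell-\ell(\hat\theta)\le-n^{0.09}/2$. Since $p\ge e^{-M-1}$ on $\mathcal B$, integration over $|\theta-\hat\theta|\le1/n$ gives
$$\int e^{\ell-\ell(\hat\theta)}p\,d\theta\ge c\,n^{-P}\exp(-n^{0.01}).$$
The posterior probability of $\mathcal A^c$ is thus at most $Cn^P\exp(n^{0.01}-n^{0.09}/2)$. By Step 1 and the Cauchy-Schwarz inequality, $\mathcal A^c$ contributes a negligible amount to each posterior moment used below. This proves the first part of (2).

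**Step 3: expansion.** Let $t_j(z)$ be the term of degree $j$ in the Taylor polynomial of $\ell/n$ at $\hat\theta$, evaluated at $z$. Let $s_j(z)$ be the corresponding term for $\pi$, and put $\chi=z'\hat V^{-1}z$. On $\mathcal A$, the log posterior density equals, up to a constant,
$$-\tfrac12\chi+n^{-1/2}(t_3+s_1)+n^{-1}(t_4+s_2)+\mathcal O(n^{-3/2})(1+|z|)^5.$$
On $G$, the terms after the first sum to at most one in absolute value. Hence the posterior density on $\mathcal A$ is proportional to
$$\varphi(z)\left\{1+n^{-1/2}(t_3+s_1)+n^{-1}h+\mathcal O(n^{-3/2})(1+|z|)^{15}\right\},$$
where $\varphi$ is the $N(0,\hat V)$ density and $h=t_4+s_2+\frac12(t_3+s_1)^2$. The $\mathcal O$ factors do not depend on $z$. Since $\hat V\le MI_P$, Gaussian integrals over $\mathcal A^c$ are negligible.

The polynomial $t_3+s_1$ is odd and $h$ is even. Therefore
$$\langle z\rangle=n^{-1/2}E_\varphi\{z(t_3+s_1)\}+\mathcal O(n^{-3/2}),\qquad \langle zz'\rangle=\hat V+\mathcal O(n^{-1}).$$
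Third moments of $z$ are $\mathcal O(n^{-1/2})$, and all absolute moments are $\mathcal O(1)$. We have $E_\varphi(zs_1)=\hat V\nabla\pi(\hat\theta)$ and $E_\varphi(zt_3)=\frac12\hat V\hat T[\hat V]$. This proves everything except (4).

On $\mathcal A$,
$$D-D(\hat\theta)=\chi-2n^{-1/2}t_3-2n^{-1}t_4+\mathcal O(n^{-3/2})|z|^5.$$
Consequently
$$\bar D-D(\hat\theta)=P+\frac{\mathrm{Cov}_\varphi(\chi,h)-2E_\varphi\{t_3(t_3+s_1)\}-2E_\varphi t_4}n+\mathcal O(n^{-3/2}).$$
For a homogeneous polynomial $u$ of degree $k$, Gaussian scaling gives $\mathrm{Cov}_\varphi(\chi,u)=kE_\varphi u$. The part of the numerator that involves the prior is therefore
$$2E_\varphi s_2+E_\varphi s_1^2+(4-2)E_\varphi(t_3s_1).$$
This is the expression in braces in (4), evaluated at $\hat\theta,\hat V,\hat T$. Replacing these by $\theta^p,V,T$ changes it by $\mathcal O(n^{-1/2})$. ∎

### A.2 Proof of Theorem 2.1

By (14) and Definition 2.1, $D(\tilde\theta)-D(\hat\theta)$ and $nK(\tilde\theta)$ are polynomially bounded. We may therefore discard negligible events, including $\{\tilde\theta\notin\mathcal B\}$.

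Put $\hat a=\hat V\nabla\pi(\hat\theta)$ and $\hat u=\frac12\hat V\hat T[\hat V]+\hat v$. Their population versions are $a=V\nabla\pi$ and $u=\frac12VT[V]+v$. By (3),
$$\tilde\theta-\hat\theta=(\hat a+\hat u)/n+\mathcal O(n^{-2}),$$
and $\hat u$ does not depend on the prior. Since $\nabla\ell(\hat\theta)=0$,
$$D(\tilde\theta)-D(\hat\theta)=n^{-1}(a+u)'V^{-1}(a+u)+\mathcal O(n^{-3/2}).$$
The part of this quadratic form that involves the prior is
$$\nabla\pi'V\nabla\pi+(VT[V]+2v)'\nabla\pi.\tag{15}$$
Subtracting (15) from twice the braces in (4) gives $S(p)$. This proves the first assertion.

For the risk, expand $K$ at $\hat\theta$. Since $\nabla K(\hat\theta)=\mathcal O(n^{-1/2})$,
$$2n\{K(\tilde\theta)-K(\hat\theta)\}=2\nabla K(\hat\theta)'(\hat a+\hat u)+n^{-1}(a+u)'V^{-1}(a+u)+\mathcal O(n^{-3/2}).\tag{16}$$
It remains to evaluate $E\{\nabla K(\hat\theta)'\hat a\}$.

Let $\delta=\hat\theta-\theta^p$. The first three derivatives of $K+\ell/n$ at $\theta^p$ are $n^{-1/2}Z_j$, and its gradient at $\hat\theta$ is $\nabla K(\hat\theta)$. Expanding this gradient, and then $\nabla K$ itself, gives
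$$\nabla K(\hat\theta)=n^{-1/2}(Z_1+Z_2\delta)+\mathcal O(n^{-3/2}),$$
$$\nabla K(\hat\theta)=V^{-1}\delta-\tfrac12T[\delta\delta']+\mathcal O(n^{-3/2}).$$
Hence $\delta=n^{-1/2}VZ_1+\mathcal O(n^{-1})$ and $E\delta=b/n+\mathcal O(n^{-3/2})$. Also,
$$\nabla K(\hat\theta)=n^{-1/2}Z_1+n^{-1}Z_2VZ_1+\mathcal O(n^{-3/2}).$$
Let $T(x)$ be the matrix with entries $\sum_cT_{abc}x_c$. Expansion of $\hat V$ and $\nabla\pi(\hat\theta)$ gives
$$\hat a=a+n^{-1/2}V\left[\nabla^2\pi\,VZ_1+\{Z_2+T(VZ_1)\}a\right]+\mathcal O(n^{-1}).$$
Multiply the last two displays and use $EZ_1=0$. With $\zeta=E(Z_2VZ_1)$,
$$\begin{aligned}nE\{\nabla K(\hat\theta)'\hat a\}&=\mathrm{tr}(\Sigma\nabla^2\pi)+(2\zeta+T[\Sigma])'a+\mathcal O(n^{-1/2})\\&=\mathrm{tr}(\Sigma\nabla^2\pi)+2b'\nabla\pi+\mathcal O(n^{-1/2}).\end{aligned}$$
By (16), the coefficient of $1/n$ in the prior effect on the risk is (15) plus $2\,\mathrm{tr}(\Sigma\nabla^2\pi)+4b'\nabla\pi$. This equals $R(p)$. ∎

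### A.3 Proof of Theorem 2.2

In this proof $S,R,V,\Sigma,T,v,w$ denote limits.

(a) Under (7), $S=R$. By Theorem 2.1 and Markov's inequality, the event that $\hat k$ does not minimize $R(p_k)$ is negligible. The first assertion follows. The losses $2nK(\tilde\theta)$ are polynomially bounded, so this event contributes a negligible amount to the risk of the whole procedure. This gives the second assertion.

(b) Multiply a smooth prior by $e^h$, with $h$ infinitely differentiable and compactly supported, and normalize. The result is again smooth. In this way the gradient $x$ and the symmetric Hessian $A$ of $\pi$ at $\lim\theta^p$ can be prescribed freely. With $\alpha=VT[V]-2v$,
$$S=x'Vx+2\,\mathrm{tr}(VA)+\alpha'x,\qquad R=x'Vx+2\,\mathrm{tr}(\Sigma A)+(\alpha+4w)'x.$$
Both vanish at $(x,A)=(0,0)$. By Theorem 2.1, it suffices to find $(x,A)$ at which they have opposite signs.

If $\Sigma$ is not a multiple of $V$, the two trace functionals are linearly independent. We can then take $x=0$ and choose $A$.

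If $\Sigma=kV$, then
$$R-kS=(1-k)x'Vx+\{(1-k)\alpha+4w\}'x.$$
This vanishes identically only when $k=1$ and $w=0$, which is excluded. Choose $x$ at which it is nonzero, and choose $A$ so that $S=0$. Then $R\ne0$. Adding a small multiple of $I_P$ to $A$ gives $S$ the sign opposite to that of $R$. ∎

### A.4 Proof of Proposition 2.1

(a) Jensen's inequality and (2) give $W(\tilde\theta)\le\langle W\rangle=\mathcal O(1)$. Expand $\xi$ about $\bar\theta$ to third order. By Lemma 2.1,
$$\langle\xi_k\rangle=\xi_k(\bar\theta)+(2n)^{-1}\mathrm{tr}\{\hat V\nabla^2\xi_k(\hat\theta)\}+\mathcal O(n^{-2}).$$
Outside a negligible event, the inverse function theorem applies on a ball of radius $cM^{-3}$ about $\xi(\bar\theta)$ that contains $\langle\xi\rangle$. On this ball the first two derivatives of $\xi^{-1}$ are $\mathcal O(1)$. Hence the rule is regular, with
$$v=\tfrac12(\nabla\xi)^{-1}\left(\mathrm{tr}(V\nabla^2\xi_k)\right)_{k\le P},$$
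where $\nabla\xi$ is the Jacobian. Multiplying $b+v=0$ by the Jacobian gives (8).

(b) Outside a negligible event, $\bar\theta$ and the shifted point lie in $\mathcal B$, and $M\le n$. Also $b(\bar\theta)=b(\hat\theta)+\mathcal O(n^{-1})$. Take $\hat v=-b(\hat\theta)$. In all cases $W(\tilde\theta)\le n+\langle W\rangle$.

(c) Let $\bar J(t)=\langle J(\theta,t)\rangle$. Since $J(\theta^p,\cdot)=K$, (2) shows that $\bar J-K$ and its first two derivatives are $\mathcal O(n^{-1/2})$, uniformly in $t$. Assumption 2 then gives $\theta^*-\theta^p=\mathcal O(n^{-1/4})$. Outside a negligible event, both $\theta^*$ and $\bar\theta$ lie inside the ball of radius $n^{-1/5}$ about $\theta^p$, and $\nabla^2\bar J\ge I_P/M$ there.

We have $J_t(\theta,\theta)=0$. Expanding $J_t(\theta,\bar\theta)$ in $\theta$ about $\bar\theta$ gives
$$\nabla\bar J(\bar\theta)=(2n)^{-1}J_{\theta\theta t}(\hat\theta,\hat\theta)[\hat V]+\mathcal O(n^{-2}),$$
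where the contraction is over the two $\theta$ indices. Hence $\theta^*-\bar\theta=\mathcal O(n^{-1})$. Between these two points, $\nabla^2\bar J=J_{tt}(\hat\theta,\hat\theta)+\mathcal O(n^{-1})$. The rule is therefore regular, with
$$v=-\tfrac12VJ_{\theta\theta t}(\theta^p,\theta^p)[V].$$

On the diagonal, $J_{tt}=-H$ and $J_{ttt}=-T$. Differentiating the first identity and using Assumption 5 gives $J_{\theta_at_bt_c}=-E(Z_{1,a}Z_{2,bc})$. Differentiating $J_{t_c}(\theta,\theta)=0$ twice gives
$$J_{\theta_a\theta_bt_c}+J_{\theta_at_bt_c}+J_{\theta_bt_at_c}+J_{t_at_bt_c}=0.$$
Contraction with $V_{ab}$ yields $J_{\theta\theta t}[V]=2E(Z_2VZ_1)+T[V]=2V^{-1}b$. Thus $v=-b$. ∎

### A.5 Proofs of Lemmas 3.1 and 3.2

The marginal posterior of the $i$th latent variable is proportional to $p(\mathbf y_i|\cdot)\,q_i(\cdot)$. Hence the conditional DIC is exactly the sum of the one-unit criteria with priors $q_i$. The same is true of the loss.

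Condition on all the latent variables and on $\mathbf y_{-i}$. Then $q_i^{(1)},q_i^{(2)}$ and $M_i$ are fixed, and $\mathbf y_i$ has density $p(\cdot|\theta_i)$. Theorem 2.1 bounds the conditional $L^1$ norm of the $i$th remainder by $CM_i^\kappa n^{-3/2}$. Taking expectations and summing proves Lemma 3.1.

For Lemma 3.2, (10) gives
$$\{S(f;\theta)-S(f_0;\theta)\}f_0=(d'Vd-2w'd)f_0+2\,\mathrm{div}(f_0Vd).$$
All terms are integrable, because $V$, its divergence and $w$ are bounded by $CM(\theta)^\kappa$. We show that the last term integrates to zero.

Let $\eta(\theta)\ge1/M(\theta)$ be the distance to the boundary of $\Theta$, with $\eta=\infty$ if $\Theta=\mathbb R^P$. Define
$$\chi_\varepsilon=\min\{1,(\eta/\varepsilon-1)_+\}\,\min\{1,(2-\varepsilon|\theta|)_+\}.$$
This function is Lipschitz with compact support in $\Theta$, and it tends to one as $\varepsilon\to0$. Moreover, $|\nabla\chi_\varepsilon|\le2M(\theta)1\{\eta\le2\varepsilon\}+\varepsilon$. By dominated convergence,
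$$\int\mathrm{div}(f_0Vd)\,d\theta=-\lim_{\varepsilon\to0}\int\nabla\chi_\varepsilon'Vd\,f_0\,d\theta=0.$$
The proof for $R$ is identical. ∎

### A.6 Proof of Theorem 3.1

(a) Fix a candidate. We have $q_i=\int f_\lambda\,\nu_i(d\lambda)$, where $\nu_i$ is the posterior of $\lambda$ given $\mathbf y_{-i}$. Thus $q_i\in\mathcal P$, and Lemma 3.1 applies with $M_i=M(\theta_i)$. We first show that $\nu_i$ concentrates at $\lambda^*$.

Let $m_\lambda(\mathbf y_j)=\int p(\mathbf y_j|\theta)f_\lambda(\theta)\,d\theta$. Let $\langle\cdot\rangle_\lambda$ be the one-unit posterior expectation under the prior $f_\lambda$, and put $h=\ln(f_\lambda/f_{\lambda'})$. Jensen's inequality gives
$$\langle h\rangle_{\lambda'}\le\ln\frac{m_\lambda(\mathbf y_j)}{m_{\lambda'}(\mathbf y_j)}\le\langle h\rangle_\lambda.\tag{17}$$
We have $|h|\le C|\lambda-\lambda'|W$, and $|\nabla h|\le2M(\theta_j)$ on the ball $\mathcal B$ about $\theta_j$. Apply (2) given $\theta_j$, and then integrate over $f_0$. Both bounds in (17) differ from $h(\theta_j)$ by $O(n^{-1/2})$ in $L^1$. Both have $L^r$ norm at most $C_r|\lambda-\lambda'|$, uniformly in $n$.

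Put
$$\Lambda_i(\lambda)=\frac1{N-1}\sum_{j\ne i}\ln\frac{m_\lambda(\mathbf y_j)}{m_{\lambda^*}(\mathbf y_j)}.$$
The first fact and the law of large numbers give, for each $\lambda$,
$$\Lambda_i(\lambda)\overset p\to KL[f_0,f_{\lambda^*}]-KL[f_0,f_\lambda].$$
The second gives $\|\Lambda_i(\lambda)-\Lambda_i(\lambda')\|_r\le C_r|\lambda-\lambda'|$. Take $r$ larger than the dimension of $\lambda$. By Kolmogorov's criterion, continuous versions of $\Lambda_i$ are tight in the uniform norm, so the convergence is uniform. Passing to these versions does not change $\nu_i$, by Fubini's theorem.

The limit is continuous and has its unique maximum at $\lambda^*$. The measure $\nu_i$ is proportional to $e^{(N-1)\Lambda_i}$ times a prior of full support. Hence $\nu_i$ converges weakly, in probability, to the point mass at $\lambda^*$.

For each fixed $\theta$, continuity in $\lambda$ now gives $S(q_i;\theta)\overset p\to S(f_{\lambda^*};\theta)$. Both sides are bounded by $CM(\theta)^\kappa$, and $q_i$ is independent of $\theta_i$. By dominated convergence,
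$$E|S(q_i;\theta_i)-S(f_{\lambda^*};\theta_i)|\to0.$$
This expectation is the same for every $i$. Lemma 3.1, the law of large numbers and Lemma 3.2 give the limit for DIC. The same argument with $R$ gives the limit for the risk.

(b) A correct candidate has $f_{\lambda^*}=f_0$, and so $F(f_{\lambda^*})=0$. For an incorrect one, $d$ is continuous and not identically zero, because $\Theta$ is connected. Hence $F(f_{\lambda^*})=\int d'Vd\,f_0\,d\theta>0$.

(c) Let $h$ and $k$ denote infinitely differentiable functions with compact support in $\Theta$. We first arrange that
$$\int w'\nabla h\,f_0\,d\theta>0\quad\text{for some }h.\tag{18}$$
Suppose that this integral vanishes for every $h$ under the given $f_0$. Applying this to $he^k$ shows that
$$\int w'\nabla h\,e^kf_0\,d\theta=-\int h\,(w'\nabla k)\,e^kf_0\,d\theta.$$
Since $w$ is continuous and not identically zero, the right side is positive for suitable $k$ and $h$. So (18) holds after $f_0$ is replaced by the normalized density $e^kf_0$.

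Now let $f_1\propto f_0e^{\varepsilon h}$. These modifications preserve Assumption 7 once $M(\cdot)$ and $c_r$ are multiplied by a constant. For small $\varepsilon>0$,
$$F(f_1)=\varepsilon^2\int\nabla h'V\nabla h\,f_0\,d\theta-2\varepsilon\int w'\nabla h\,f_0\,d\theta<0,$$
while $F^+(f_1)>0$. Part (a) gives the claim when $\min(N,n)\to\infty$.

For fixed $n$, the DIC difference between these two models is a sum of $N$ iid integrable terms. Their mean is $n^{-1}\{F(f_1)+O(n^{-1/2})\}$, which is negative for large $n$. The law of large numbers completes the proof. ∎

### A.7 Proof of Theorem 3.2

Call a density $q$ *$c$-log-concave* if $\ln q(x)+c|x|^2/2$ is concave. We use the following standard facts (Brascamp and Lieb, 1976; Bakry et al., 2014).

- The marginals of $q$ are $c$-log-concave.
- $\mathrm{Var}_q(u)\le c^{-1}E_q|\nabla u|^2$.
- The central moments of a linear function are bounded in terms of their order, $c$ and the norm of its gradient.
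- $KL[q_0,q]\le(2c)^{-1}E_{q_0}|\nabla\ln(q_0/q)|^2$.

By Gershgorin's theorem, the precision matrices in $\mathcal G$ have eigenvalues in $[(1-\rho)/L,\,2L]$.

**Lemma A.1** *Let $q$ be a density on $\mathbb R$ whose logarithm has three continuous derivatives, with $-C\le(\ln q)''\le-c$ and $|(\ln q)'''|\le C$. Let $W=e^\theta+e^{-\theta}$ and $s=(\ln q)'(\theta^p)$. Then Assumption 4 holds with*
$$M=\exp\{C'(1+|\theta^p|+|s|)\},$$
*where $C'$ and $c_r$ depend only on $c$ and $C$.*

**Proof.** The mode $m$ satisfies $|m-\theta^p|\le|s|/c$. The density lies between constant multiples of $e^{-C(t-m)^2/2}$ and $e^{-c(t-m)^2/2}$. The derivative bounds and the bound $q(\theta^p)\ge e^{-M}$ follow for large $C'$.

On $\{W>M\}$ we have $|t|\ge\ln(M/2)\ge2|m|$. Hence
$$\int_{\{W>M\}}W^rq\,dt\le C_r\exp\{-c\ln^2(M/2)/16\}.$$
For large $C'$, the right side is at most $c_rq(\theta^p)$. ∎

**Step 1: the cavity density.** Consider either of the two models, with parameters $(\mu,Q)$. Write $\theta$ for the true latent vector and $\vartheta$ for the variable of integration. Let
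$$m_j(\vartheta)=\mu_j-Q_{jj}^{-1}\sum_{k\ne j}Q_{jk}(\vartheta_k-\mu_k)$$
be the conditional prior mean of $\vartheta_j$.

Fix $i$. Let $\Pi_t$ be the posterior of $\vartheta_{-i}$ given $\mathbf y_{-i}$ and $\vartheta_i=t$, and put $X=\sum_{j\ne i}Q_{ij}(\vartheta_j-\theta_j)$. Differentiation gives
$$(\ln q_i)'(t)=-Q_{ii}\{t-m_i(\theta)\}-E_{\Pi_t}X,\qquad(\ln q_i)''(t)=-Q_{ii}+\mathrm{Var}_{\Pi_t}X.\tag{19}$$
The third derivative is minus the third central moment of $X$.

The log-likelihoods are concave, so $q_i$ and $\Pi_t$ are $c$-log-concave with $c=(1-\rho)/L$. The central moments of $X$ are thus uniformly bounded, and Lemma A.1 applies to $q_i$.

**Step 2: comparison with the conditional prior.** We use the comparison argument of Dobrushin (1970). Let $\ell_j$ be the log-likelihood of unit $j$, and let $\Gamma_{j,m}$ have density proportional to
$$\exp\{\ell_j(t)-Q_{jj}(t-m)^2/2\}.$$
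These laws increase stochastically in $m$. The derivative of their mean is $Q_{jj}$ times their variance, which is at most one. Under the quantile coupling, $\Gamma_{j,m}$ and $\Gamma_{j,m'}$ are therefore at expected distance at most $|m-m'|$.

Let $\Pi=\Pi_{\theta_i}$, and define
$$x_j=E_\Pi|\vartheta_j-\theta_j|,\qquad \epsilon_j=\int|t-\theta_j|\,\Gamma_{j,m_j(\theta)}(dt).$$
Under $\Pi$, the full conditional law of $\vartheta_j$ is $\Gamma_{j,m_j(\vartheta)}$. Hence
$$x_j\le\epsilon_j+\sum_{k\ne i,j}\frac{|Q_{jk}|}{Q_{jj}}\,x_k,\qquad j\ne i.$$
The row sums are at most $\rho<1$. Iteration gives nonrandom weights $a_{ij}\ge0$ such that
$$E_\Pi|X|\le\sum_{j\ne i}a_{ij}\epsilon_j,\qquad\sum_{j\ne i}a_{ij}\le\frac L{1-\rho}.\tag{20}$$

Given $\theta$, the law $\Gamma_{j,m_j(\theta)}$ is a one-unit posterior under a normal prior. By Lemma A.1, Lemma 2.1 applies to it with $M=\exp\{C(1+|\theta_j|+|m_j(\theta)|)\}$. This constant has uniformly bounded moments, because $\theta_j$ and $m_j(\theta)$ are normal with bounded means and variances. From (2),
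$$\|\epsilon_j\|_r\le C_rn^{-1/2},\qquad Ee^{r\epsilon_j}\le E\{e^{r|\theta_j|}\langle W^r\rangle\}\le C_r.$$
By (20) and convexity, bounds of the same form hold for $E_\Pi|X|$.

By (19), $(\ln q_i)'(\theta_i)$ therefore has uniformly bounded exponential moments of every order. Lemma A.1 now verifies the hypotheses of Lemma 3.1.

The bounded third absolute central moment of $X$ and the Cauchy-Schwarz inequality give $\mathrm{Var}_\Pi X\le C(E_\Pi|X|)^{1/2}$. Thus both posterior terms in (19), at $t=\theta_i$, tend to zero in every $L^r$. Let $p_i$ be the conditional prior $N(m_i(\theta),1/Q_{ii})$. Then
$$\sup_{i,N}E|S(q_i;\theta_i)-S(p_i;\theta_i)|\to0\quad\text{as }n\to\infty.$$

**Step 3: averaging.** Let $p_{0,i}$ be the conditional prior under $p_0$, and put
$$\Phi(\theta)=\sum_i\{S(p_i;\theta_i)-S(p_{0,i};\theta_i)\}.$$
Lemma 3.2, applied given $\theta_{-i}$, yields $E\Phi=\sum_iE\{V(\theta_i)d_i^2-2w(\theta_i)d_i\}$.

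By (10), the $i$th summand is a function of $\theta_i$, $\partial_i\ln p$ and $\partial_i\ln p_0$. Its three partial derivatives have uniformly bounded second moments. The two precision matrices have bounded operator norms, so $E|\nabla\Phi|^2\le CN$. The variance inequality under $p_0$ gives $\mathrm{Var}\,\Phi\le CN$. With Lemma 3.1 and Step 2, this proves (12).

**Step 4: selection.** Each $d_i$ is normal or constant, so $Ed_i^4\le3(Ed_i^2)^2$. Hölder's inequality then gives $(E|d_i|)^2\ge Ed_i^2/3$. Since $1/V\le c_1M$,
$$E\{V(\theta_i)d_i^2\}\ge\frac{(E|d_i|)^2}{E\{1/V(\theta_i)\}}\ge c\,Ed_i^2.$$
The last of the standard facts gives $\sum_iEd_i^2\ge c\,KL[p_0,p]$. If $w\equiv0$, the average in (12) is therefore eventually bounded below by a positive constant, and DIC selects $p_0$ with probability tending to one.

If $w\not\equiv0$, continuity and the growth bound on $w$ give a law $N(\mu,\sigma^2)$ under which $Ew\ne0$. Let $p_0$ be its $N$-fold product, and let $p$ be the product of $N(\mu+\Delta,\sigma^2)$. The average in (12) is
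$$\frac{\Delta^2}{\sigma^4}EV-\frac{2\Delta}{\sigma^2}Ew.$$
This is negative for small $\Delta$ with the sign of $Ew$, while $N^{-1}KL[p_0,p]=\Delta^2/(2\sigma^2)>0$. ∎
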